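\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{teo}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Control of the fractional Schr\"odinger equation]{Global controllability of the fractional Schr\"odinger equation on compact manifolds: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Exact controllability, Stabilization, Fractional Schr\"odinger equation, Resolvent estimate}

\begin{abstract}
We give a short proof of the stabilization and large-time controllability theorems of Capistrano-Filho and Pampu. They concern the Schr\"odinger equation of order $\sigma\geq2$, with a defocusing polynomial nonlinearity, on a closed manifold of dimension $d\leq\sigma$. The hypotheses are theirs: the \textit{Geometric Control Condition} and a \textit{Unique Continuation Property}. The proof rests on one linear inequality, derived from Egorov's theorem, in which the source term may have one derivative less than the solution. This inequality replaces microlocal defect measures, propagation of singularities and the linearization of weakly convergent sequences of solutions.
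\end{abstract}
\maketitle

\section{Introduction}

\subsection{Presentation of the model}
Let $\sigma\geq 2$, and let $(M,g)$ be a smooth compact Riemannian manifold without boundary of dimension $d<[\sigma]+1$, that is, $d\leq\sigma$. Put $\Lambda=\sqrt{-\Delta_g}$. We study the forced fractional Schr\"odinger equation
\begin{equation}\label{nls}
\begin{cases}
i\partial_tu+\Lambda^\sigma u+P'(|u|^2)u=h,&\text{on }]0,T[\times M,\\
u(0)=u_0,
\end{cases}
\end{equation}
where $P$ is a real polynomial such that
\begin{equation}\label{P}
P(0)=0\quad\text{and}\quad\inf_{r\geq0}P'(r)>0.
\end{equation}
These hypotheses are in force throughout. We abbreviate
\[
m=\frac\sigma2,\qquad L=i\partial_t+\Lambda^\sigma,\qquad f(u)=P'(|u|^2)u,
\]
and $\|v\|_s=\|(1-\Delta_g)^{s/2}v\|_{L^2}$ is the norm of $H^s=H^s(M)$. The energy of $u\in H^m$ is
\[
E(u)=\int_M|\Lambda^mu|^2\,dx+\int_MP(|u|^2)\,dx.
\]

\subsection{Setting of the problem}
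The force $h$ may act only in an open set $\omega\subset M$. Two questions arise.

\smallskip
\noindent\textbf{Exact control problem:} Are any two states of finite energy joined by a trajectory of \eqref{nls}?

\smallskip
\noindent\textbf{Stabilization problem:} Does some feedback acting in $\omega$ make all trajectories decay exponentially?

\subsection{State of the art}

\subsubsection{Previous results for the nonlinear equation}
Dehman, G\'erard and Lebeau \cite{DGL} answered both questions for $\sigma=d=2$, assuming geometric control and unique continuation. Their method combines propagation of compactness, propagation of regularity and a linearization property. It was carried over to certain three-dimensional manifolds by Laurent \cite{Laurent}, to \eqref{nls} by Capistrano-Filho and Pampu \cite{CP}, and to further fourth-order equations by Song, Zheng and Zhou \cite{SZZ}. For $\sigma=2$, Loyola \cite{Loyola} removed the unique continuation hypothesis by propagating analyticity in time. His stabilization theorem then calls on those of \cite{DGL,Laurent}.

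Other methods are available for the cubic second-order equation on tori. Le Balc'h and Martin \cite{LM} obtain stabilization from Carleman estimates, and Niu and Xiang \cite{NX} prove small-time global controllability on the circle.

\subsubsection{Previous results for the linear equation}
Observability under geometric control is due to Lebeau \cite{Lebeau} for $\sigma=2$; Maci\`a \cite{Macia} treats fractional operators with potentials. We borrow three ideas from the linear theory. The first is to average the observation along the wave group and apply Egorov's theorem, as in Dehman--Lebeau \cite{DL} and Laurent--L\'eautaud \cite{LL}. The second is to transfer a resolvent estimate from an operator to its powers, as in Miller \cite{Miller12}. The third is to return to the evolution equation by a Fourier transform in time, as in Burq--Zworski \cite{BZ} and Miller \cite{Miller05}.

\subsection{Main results}
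We reprove the three theorems of \cite{CP}, under the assumptions made there on the open set $\omega$.

\smallskip
\noindent$(\mathcal A)$\quad For some $T_0>0$, each unit speed geodesic meets $\omega$ at a time in $[0,T_0[$.

\smallskip
\noindent$(\mathcal B)$\quad Let $T>0$ and $V_1,V_2\in C^\infty([0,T]\times M)$. If $w\in C(]0,T[;H^m)$ solves $Lw+V_1w+V_2\overline w=0$ and vanishes on $]0,T[\times\omega$, then $w=0$.

\smallskip
To a function $b\in C^\infty(M;\mathbb R)$ we associate the damped system
\begin{equation}\label{damped}
Lu+f(u)+b(1-\Delta_g)^{-m}b\,\partial_tu=0,\qquad u(0)=u_0.
\end{equation}

\begin{teo}[Stabilization]\label{stab}
Let $a\in C^\infty(M)$ be nonnegative, and let $\omega=\{a\neq0\}$ satisfy $(\mathcal A)$ and $(\mathcal B)$. There is $\gamma>0$ and, for each $R_0>0$, a constant $C$ such that the solutions of \eqref{damped} with $b=a$ and $\|u_0\|_m\leq R_0$ obey
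\[
\|u(t)\|_m\leq Ce^{-\gamma t}\|u_0\|_m,\qquad t\geq0.
\]
\end{teo}

\begin{teo}[Local controllability]\label{local}
Let $\omega$ satisfy $(\mathcal A)$, and let $T>0$ and $s\geq m$. There is $\epsilon>0$ with the following property. If $\|u_0\|_s\leq\epsilon$, then for some $h\in C([0,T];H^s)$ supported in $[0,T]\times\omega$, the solution of \eqref{nls} belongs to $C([0,T];H^s)$ and $u(T)=0$.
\end{teo}

\begin{teo}[Global controllability]\label{global}
Let $\omega$ satisfy $(\mathcal A)$ and $(\mathcal B)$. For each $R_0>0$ there is $T>0$ with the following property. If $\|u_0\|_m,\|v_0\|_m\leq R_0$, then for some $h\in C([0,T];H^m)$ supported in $[0,T]\times\omega$, problem \eqref{nls} has a unique solution $u\in C([0,T];H^m)$, and $u(T)=v_0$.

If moreover $u_0$ and $v_0$ are small enough in $H^s$, where $s>m$, then $h$ and $u$ can be taken in $C([0,T];H^s)$.
\end{teo}

\begin{rem}
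In the arXiv version of \cite{CP} the feedback is printed with the opposite sign. With that sign, the computation giving \eqref{energy} below shows that the energy is nondecreasing. We use the dissipative sign, which is the one intended in the energy identity of \cite{CP}. The statements of Theorems \ref{local} and \ref{global} are not affected.
\end{rem}

\subsection{Heuristic and structure of the paper}
We keep the scheme of \cite{DGL,CP}: damp the solution until it is small, drive it to zero, and reverse time. What changes is the analysis behind it. In those papers the source term is measured at the level of the energy, so one has to prove that the nonlinear part of $f(u_n)$ tends to zero strongly in $L^2H^m$. Here we use instead that, for time intervals $I'\Subset I$,
\begin{equation}\label{heur}
\|u\|_{L^2(I';H^s)}\leq C\big(\|a\partial_tu\|_{L^2(I;H^{s-\sigma})}+\|Lu\|_{L^2(I;H^{s-1})}+\|u\|_{L^2(I;H^{s-1})}\big).
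\end{equation}
Since $Lu$ appears with one derivative less than $u$, the nonlinearity is a lower order term on every ball of $H^m$, by Sobolev's embedding and the Leibniz rule. (Rough sources are also allowed in the propagation theorems of \cite{Laurent}, which are set in Bourgain spaces.)

For $s=m$, the first term on the right of \eqref{heur} is the square root of the dissipation, up to a constant. The inequality then does the work of the defect measures and of the linearization. For $s>m$ it gives the smoothness needed to apply $(\mathcal B)$. Small and large energies are handled together, and Strichartz estimates serve only to construct solutions and prove their uniqueness. No result of control theory is assumed.

\smallskip
-- Section \ref{sec2} states the classical tools and solves the Cauchy problems.

-- Section \ref{sec3} proves \eqref{heur} and deduces unique continuation.

-- Sections \ref{sec4} and \ref{sec5} prove the three theorems.

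-- Section \ref{sec6} contains final comments.

\section{Preliminaries}\label{sec2}

\subsection{Pseudo-differential operators}\label{tools}
We use three classical facts.
\begin{itemize}
\item[(i)] \textit{Egorov's theorem} \cite[Ch.~7, \S8]{Taylor2}, \cite[Appendix A]{LL}. For $a\in C^\infty(M)$, the operators $e^{it\Lambda}ae^{-it\Lambda}$ form a smooth family of classical pseudo-differential operators of order $0$. The principal symbol at $(x,\xi)$ is $a(x_t)$, where $t\mapsto x_t$ is the unit speed geodesic leaving $x$ in the direction $\xi$.
\item[(ii)] \textit{The elliptic estimate} \cite[Ch.~7, \S4]{Taylor2}. If $G$ is elliptic of order $0$ and $s\in\mathbb R$, then $\|v\|_s\leq C(\|Gv\|_s+\|v\|_{s-1})$ for $v\in H^s$.
\item[(iii)] \textit{Aronszajn's theorem} \cite{Aronszajn}. An eigenfunction of $\Delta_g$ cannot vanish on an open set that meets every component of $M$.
\end{itemize}

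\subsection{Product and Strichartz estimates}
Let $N=2\deg P-1$, so that $f(u)$ is a combination of products of $k$ factors $u$ or $\overline u$, with $1\leq k\leq N$. Since $d\leq2m$, each $L^q$ with $q<\infty$ contains $H^r$ for some $r<m$. In particular $f:H^m\to L^2$ is continuous and, by \eqref{P},
\begin{equation}\label{equiv}
C^{-1}\|u\|_m^2\leq E(u)\leq C(1+\|u\|_m)^{N-1}\|u\|_m^2.
\end{equation}

Write $H^{s,r}=(1-\Delta_g)^{-s/2}L^r$. The fractional Leibniz rule \cite[Ch.~2, Proposition 1.1]{Tools}, iterated in local charts, states that for $s>0$ and $2\leq q\leq\infty$,
\begin{equation}\label{leibniz}
\|v_1\cdots v_k\|_{H^{s,r}}\leq C\sum_j\|v_j\|_s\prod_{l\neq j}\|v_l\|_{L^q}\quad\text{if}\quad\frac1r=\frac12+\frac{k-1}q<1.
\end{equation}
Given $\eta>0$, we have $H^{s,r}\subset H^{s-\eta}$ for large finite $q$. Hence the rescaled nonlinearities $f_\alpha(v)=P'(\alpha^2|v|^2)v$, among which is $f_1=f$, satisfy
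\begin{equation}\label{loss}
\|f_\alpha(v)\|_{s-\eta}\leq C(s,\eta,R)\|v\|_s\quad\text{if}\quad s,\eta>0\ \text{ and }\ |\alpha|+\|v\|_m\leq R.
\end{equation}

Fix a finite $p>\max(4,2N)$, and let $2/p+d/q=d/2$. The Strichartz estimate of Burq, G\'erard and Tzvetkov \cite{BGT} and Dinh \cite[Theorem 1.2]{Dinh} reads
\[
\|e^{it\Lambda^\sigma}\phi\|_{L^p(0,T;L^q)}\leq C\|\phi\|_{1/p}.
\]
Put $\delta=1/(2p)$. Then $m-\delta-1/p>d/q$, so $e^{it\Lambda^\sigma}$ maps $H^{m-\delta}$ to $L^p(0,T;L^\infty)$. By Duhamel's formula, the norm of $Y^s_T=C([0,T];H^s)\cap L^p(0,T;L^\infty)$ satisfies
\begin{equation}\label{duhamel}
\|u\|_{Y_T^s}\leq C\big(\|u(0)\|_s+\|Lu\|_{L^1(0,T;H^s)}\big),\qquad s\geq m-\delta.
\end{equation}
Also, \eqref{leibniz} with $q=\infty$ and H\"older's inequality in time give
\begin{equation}\label{multi}
\|v_1\cdots v_k\|_{L^2(0,T;H^s)}\leq C\prod_j\|v_j\|_{Y^s_T},\qquad 1\leq k\leq N,\quad s>0.
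\end{equation}
Both constants are uniform for bounded $T$.

\subsection{Well-posedness}
The following facts are known \cite{DGL,CP}. We include the usual argument.

\begin{proposition}\label{wp}
Let $u_0\in H^m$. For $h\in C([0,T];H^m)$, problem \eqref{nls} has at most one solution in $C([0,T];H^m)$. Problem \eqref{damped} has exactly one solution in $C(\mathbb R_+;H^m)$. It belongs to $C^1(\mathbb R_+;H^{-m})$, and
\begin{equation}\label{energy}
E(u(t))=E(u_0)-2\int_0^t\|b\,\partial_tu\|_{-m}^2\,dt'.
\end{equation}
\end{proposition}

\begin{proof}
The operator $B=b(1-\Delta_g)^{-m}b$ is symmetric and maps $H^s$ to $H^{s+\sigma}$. Let $J=1-iB$. If $Jv=0$, then $v$ is smooth and $\|v\|_0^2=\operatorname{Re}\langle Jv,v\rangle=0$. By the Fredholm alternative, $J$ is invertible on each $H^s$. Thus the damped equation is equivalent to
\begin{equation}\label{ut}
\partial_tu=iJ^{-1}(\Lambda^\sigma u+f(u)),
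\end{equation}
and to $Lu=-iBJ^{-1}\Lambda^\sigma u-J^{-1}f(u)$.

Both problems therefore have the form $Lu=K_1u+K_2f(u)+h$, with $K_1,K_2$ bounded on every $H^s$. By \eqref{duhamel} and \eqref{multi}, the Duhamel map has Lipschitz constant $O(T^{1/2})$ on each ball of $Y^m_T$. This gives local existence and uniqueness in $Y_T^m$. For \eqref{damped}, the existence time depends only on a bound for $\|u_0\|_m$. Any solution in $C([0,T];H^m)$ has $Lu\in L^\infty(0,T;H^{m-\delta})$ by \eqref{loss}, so it lies in $Y^m_T$ by \eqref{duhamel}. Uniqueness follows.

Let $u$ solve \eqref{damped}. By \eqref{ut}, it is $C^1$ with values in $H^{-m}$. For $u_\eta=e^{\eta\Delta_g}u$ we have
\[
\frac d{dt}E(u_\eta)=2\operatorname{Re}\langle Lu_\eta+f(u_\eta),\partial_tu_\eta\rangle.
\]
The family $u_\eta$ is bounded in $Y^m_T$. Hence, by \eqref{multi}, $Lu_\eta+f(u_\eta)$ tends weakly to $-B\partial_tu$ in $L^2(0,T;H^m)$ as $\eta\to0$. Since $\partial_tu_\eta\to\partial_tu$ strongly in $L^2(0,T;H^{-m})$, we obtain \eqref{energy}. By \eqref{equiv} the solution stays bounded in $H^m$, so it is global.
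\end{proof}

\section{Propagation estimate and unique continuation property}\label{sec3}

In this section $a\in C^\infty(M)$ is nonnegative and $\omega=\{a\ne0\}$ satisfies $(\mathcal A)$.

\subsection{Propagation estimate}
We begin with a stationary inequality.

\begin{lemma}\label{resolvent}
For each $s\in\mathbb R$ there is $C$ such that
\[
\|v\|_s\leq C\big(\|av\|_s+\|(\Lambda^\sigma-\tau)v\|_{s-1}+\|v\|_{s-1}\big)
\]
whenever $\tau\in\mathbb R$ and $v,(\Lambda^\sigma-\tau)v\in H^{s-1}$.
\end{lemma}

\begin{proof}
The hypothesis gives $\Lambda^\sigma v\in H^{s-1}$, so $v\in H^s$. By Egorov's theorem,
\[
G=\int_0^{T_0}e^{it\Lambda}ae^{-it\Lambda}\,dt
\]
has order $0$ and principal symbol $\int_0^{T_0}a(x_t)\,dt$, which is positive by $(\mathcal A)$. The elliptic estimate yields
\begin{equation}\label{ell}
\|v\|_s\leq C\sup_{0\leq t\leq T_0}\|ae^{-it\Lambda}v\|_s+C\|v\|_{s-1}.
\end{equation}
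Let $\lambda=\max(\tau,0)^{1/\sigma}$. As $\sigma\geq2$, for $\mu\geq1$ we have
\[
\mu|\mu-\lambda|\leq\mu^{\sigma-1}|\mu-\lambda|\leq|\mu^\sigma-\lambda^\sigma|\leq|\mu^\sigma-\tau|.
\]
Therefore $(1+\mu)|e^{-it\mu}-e^{-it\lambda}|\leq2T_0|\mu^\sigma-\tau|+4$ for all $\mu\geq0$ and $t\in[0,T_0]$. Expanding $v$ in eigenfunctions of $\Lambda$, we get
\[
\|e^{-it\Lambda}v-e^{-it\lambda}v\|_s\leq C\big(\|(\Lambda^\sigma-\tau)v\|_{s-1}+\|v\|_{s-1}\big).
\]
Up to this error, we may replace $e^{-it\Lambda}$ in \eqref{ell} by the number $e^{-it\lambda}$. This proves the lemma.
\end{proof}

Below, $I'\Subset I$ are bounded open intervals. Each inequality includes the assertion that its left side is finite when its right side is.

\begin{proposition}\label{key}
For each $s\in\mathbb R$ there is $C$ such that
\begin{align}
\|u\|_{L^2(I';H^s)}&\leq C\big(\|au\|_{L^2(I;H^s)}+\|Lu\|_{L^2(I;H^{s-1})}+\|u\|_{L^2(I;H^{s-1})}\big),\label{key1}\\
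\|u\|_{L^2(I';H^s)}&\leq C\big(\|a\partial_tu\|_{L^2(I;H^{s-\sigma})}+\|Lu\|_{L^2(I;H^{s-1})}+\|u\|_{L^2(I;H^{s-1})}\big).\label{key2}
\end{align}
\end{proposition}

\begin{proof}
Take $\chi\in C_c^\infty(I)$ equal to $1$ on $I'$, and let $w=\chi u$. The Fourier transform in time of $Lw=\chi Lu+i\chi'u$ is $(\Lambda^\sigma-\tau)\widehat w(\tau)$. Apply Lemma \ref{resolvent} to $\widehat w(\tau)$ for almost every $\tau$, square, and integrate. Plancherel's theorem gives \eqref{key1}.

To obtain \eqref{key2}, apply \eqref{key1} to $\Lambda^\sigma u$, with $s-\sigma$ in place of $s$. Then use
\[
a\Lambda^\sigma u=aLu-ia\partial_tu\quad\text{and}\quad\|u\|_s\leq C\big(\|\Lambda^\sigma u\|_{s-\sigma}+\|u\|_{s-1}\big).\qedhere
\]
\end{proof}

\begin{cor}\label{nonlinear}
Let $s\geq m$ and $R>0$. There is $C$ such that, if $Lv+f_\alpha(v)=h$ on $I\times M$ and $|\alpha|+\|v\|_{L^\infty(I;H^m)}\leq R$, then
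\begin{equation}\label{key3}
\|v\|_{L^2(I';H^s)}\leq C\big(\|a\partial_tv\|_{L^2(I;H^{s-\sigma})}+\|h\|_{L^2(I;H^{s-1})}+\|v\|_{L^2(I;H^{s-1/2})}\big).
\end{equation}
\end{cor}

\begin{proof}
Since $s-\frac12>0$, \eqref{loss} gives $\|f_\alpha(v)\|_{s-1}\leq C\|v\|_{s-1/2}$. Insert this in \eqref{key2}.
\end{proof}

\subsection{Unique continuation property}

\begin{cor}\label{ucp}
Assume also $(\mathcal B)$, and let $\alpha\geq0$. If $v\in L^\infty(I;H^m)$ satisfies $Lv+f_\alpha(v)=0$ and $a\partial_tv=0$, then $v=0$.
\end{cor}

\begin{proof}
Apply \eqref{key3} on subintervals of $I$, with $s=m+\frac12,\,m+1,\dots$ in turn. It shows that $v\in L^2_{\rm loc}(I;H^s)$ for all $s$. By the equation and \eqref{loss}, the same holds for $\partial_tv$. Thus $v\in C(I;H^s)$ for all $s$, and repeated use of the equation gives $v\in C^\infty(I\times M)$.

The function $w=\partial_tv$ vanishes on $I\times\omega$ and solves $Lw+V_1w+V_2\overline w=0$, where $V_1,V_2$ are polynomials in $v,\overline v$. Assumption $(\mathcal B)$, used on compact subintervals of $I$, gives $w=0$. Hence $\Lambda^\sigma v+f_\alpha(v)=0$, and
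\[
\|\Lambda^mv\|_0^2+\int_MP'(\alpha^2|v|^2)|v|^2\,dx=0.
\]
By \eqref{P}, $v=0$.
\end{proof}

\section{Stabilization for the fractional Schr\"odinger equation}\label{sec4}

We prove the observability inequality for all dampings close to $a$. This will let us keep the control in Theorem \ref{global} away from $\partial\omega$.

\begin{proposition}\label{obs}
Let $a$ be as in Theorem \ref{stab}, and let $T,R>0$. There are a constant $C$ and a neighborhood $\mathcal V$ of $a$ in $C^\infty(M;\mathbb R)$ such that
\[
E(u_0)\leq C\int_0^T\|b\,\partial_tu\|_{-m}^2\,dt
\]
for all solutions of \eqref{damped} with $b\in\mathcal V$ and $E(u_0)\leq R$.
\end{proposition}

\begin{proof}
Otherwise there are $b_n\to a$ in $C^\infty$ and corresponding solutions $u_n$ with
\[
\int_0^T\|b_n\partial_tu_n\|_{-m}^2\,dt<\frac{\alpha_n^2}{n},\qquad\alpha_n:=E(u_n(0))^{1/2}\leq R^{1/2}.
\]
We may suppose that $\alpha_n\to\alpha\geq0$. Put $I=\,]0,T[$ and $v_n=u_n/\alpha_n$. By \eqref{energy}, $(1-2/n)\alpha_n^2\leq E(u_n(t))\leq\alpha_n^2$ on $I$. So \eqref{equiv} gives
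\begin{equation}\label{size}
C^{-1}\leq\|v_n(t)\|_m\leq C,\qquad t\in I,\quad n\geq4.
\end{equation}
Since $b_n\partial_tv_n\to0$ in $L^2(I;H^{-m})$,
\[
Lv_n+f_{\alpha_n}(v_n)=-b_n(1-\Delta_g)^{-m}b_n\partial_tv_n\longrightarrow0\quad\text{in }L^2(I;H^m).
\]
In particular $\partial_tv_n$ is bounded in $L^2(I;H^{-m})$. As $b_n\to a$, it follows that $a\partial_tv_n\to0$ in that space.

By Ascoli's theorem and interpolation, a subsequence of $v_n$ converges to some $v\in L^\infty(I;H^m)$ in $C([0,T];H^r)$ for all $r<m$. It then converges in $C([0,T];L^{2N})$, so we may pass to the limit and get $Lv+f_\alpha(v)=0$ and $a\partial_tv=0$. By Corollary \ref{ucp}, $v=0$.

Now apply \eqref{key3} to $v_n$ with $s=m$. All three terms on the right tend to zero along the subsequence. This contradicts \eqref{size}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stab}]
Take $T=1$ in Proposition \ref{obs}. By \eqref{energy}, there is $\theta_R\in\,]0,1[$ such that $E(u(1))\leq\theta_RE(u_0)$. The energy is nonincreasing, so we may iterate:
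\begin{equation}\label{decay}
E(u(t))\leq\theta_R^{\,t-1}E(u_0)\quad\text{for }t\geq0,\ b\in\mathcal V,\ E(u_0)\leq R.
\end{equation}
Let $b=a$. After a time depending only on $R$ the energy is at most $1$, and from then on \eqref{decay} applies with $\theta_1$. In view of \eqref{equiv}, the theorem holds with $\gamma=-\frac12\log\theta_1$.
\end{proof}

\section{Exact controllability for the fractional Schr\"odinger equation}\label{sec5}

Near zero we use the duality method of Lions \cite{Lions} and a fixed point, in the spirit of \cite{Zuazua,DGL}. Let $c=P'(0)$ and $U(t)=e^{it(\Lambda^\sigma+c)}$.

\subsection{Controllability for the linear equation}

\begin{proposition}\label{linear}
Let $\omega$ satisfy $(\mathcal A)$, and let $T>0$ and $s\geq m$. There is a bounded linear map
\[
H^s\times L^1(0,T;H^s)\ni(u_0,w)\longmapsto(u,h)\in Y_T^s\times C([0,T];H^s)
\]
such that $(L+c)u=h+w$, $u(0)=u_0$, $u(T)=0$, and $h$ has compact support in $]0,T[\times\omega$.
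\end{proposition}

\begin{proof}
The unit cosphere bundle is compact, so there is a nonnegative $a\in C_c^\infty(\omega)$ for which $\{a\neq0\}$ satisfies $(\mathcal A)$. Fix a nonempty open interval $I\Subset\,]0,T[$.

\smallskip
\noindent\textbf{Step 1. Observability.} We claim that
\begin{equation}\label{linobs}
\|\phi\|_{-s}\leq C\|aU(t)\phi\|_{L^2(I;H^{-s})},\qquad\phi\in H^{-s}.
\end{equation}
By \eqref{key1}, this holds with $C\|\phi\|_{-s-1}$ added on the right. If \eqref{linobs} fails, take unit vectors $\phi_n$ for which its right side tends to zero. A subsequence converges in $H^{-s-1}$, and hence in $H^{-s}$ by the weaker inequality. Its limit $\phi\neq0$ satisfies $aU(t)\phi=0$ on $I$.

As $\Lambda^\sigma+c\geq0$, the map $z\mapsto aU(z)\phi\in H^{-s}$ is continuous for $\operatorname{Im}z\geq0$ and holomorphic for $\operatorname{Im}z>0$. By Schwarz reflection across $I$, it vanishes identically. Let $\mu$ be the least eigenvalue of $\Lambda$ for which the spectral component $\phi_\mu$ of $\phi$ is nonzero. Then
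\[
a\phi_\mu=\lim_{y\to+\infty}e^{y(\mu^\sigma+c)}aU(iy)\phi=0.
\]
By $(\mathcal A)$, the set $\{a\ne0\}$ meets every component of $M$. This contradicts Aronszajn's theorem.

\smallskip
\noindent\textbf{Step 2. Duality.} Choose a nonnegative $\chi\in C_c^\infty(]0,T[)$ equal to $1$ on $I$. For $\phi\in H^{-s}$ put
\[
h_\phi(t)=\chi(t)\,a(1-\Delta_g)^{-s}aU(t)\phi,\qquad\Gamma\phi=\int_0^TU(-t)h_\phi(t)\,dt.
\]
Then $h_\phi\in C([0,T];H^s)$ has the required support, and
\[
\langle\Gamma\phi,\phi\rangle=\int_0^T\chi(t)\|aU(t)\phi\|_{-s}^2\,dt.
\]
By \eqref{linobs} and the Lax--Milgram theorem, $\Gamma:H^{-s}\to H^s$ is an isomorphism. The solution of $(L+c)u=h_\phi+w$ with $u(0)=u_0$ satisfies
\[
U(-T)u(T)=u_0-i\Gamma\phi-i\int_0^TU(-t)w(t)\,dt.
\]
Exactly one $\phi$ makes this vanish, and it is a bounded linear function of $(u_0,w)$. Take $h=h_\phi$. The bound in $Y_T^s$ is \eqref{duhamel}, applied to $e^{-ict}u$.
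\end{proof}

\subsection{Controllability for the nonlinear equation}

\begin{proof}[Proof of Theorem \ref{local}]
We allow an additional given force $h_0\in C([0,T];H^s)$, to be used in the next proof. We show that, if $\|u_0\|_s+\sup_t\|h_0(t)\|_s\leq\epsilon$, there are $u\in Y^s_T$ and $h\in C([0,T];H^s)$ with
\begin{equation}\label{source}
Lu+f(u)=h+h_0,\quad u(0)=u_0,\quad u(T)=0,\quad\operatorname{supp}h\Subset\,]0,T[\times\omega.
\end{equation}
The theorem is the case $h_0=0$.

Let $S(u_0,w)$ be the trajectory given by Proposition \ref{linear}, and let $F(u)=f(u)-cu$. It suffices to find a fixed point of
\[
\Phi(u)=S\big(u_0,h_0-F(u)\big).
\]
All monomials of $F$ have degree at least $3$. By \eqref{multi}, $\Phi$ has Lipschitz constant at most $C\rho^2$ on the ball $\|u\|_{Y^s_T}\leq\rho$, for $\rho\leq1$. Also $\|\Phi(0)\|_{Y^s_T}\leq C\epsilon$. Choose $\rho$ with $C\rho^2\leq\frac12$, and then $\epsilon$ with $C\epsilon\leq\rho/2$. Then $\Phi$ is a contraction of that ball into itself.
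\end{proof}

\begin{proof}[Proof of Theorem \ref{global}]
Choose nonnegative $a_j\in C_c^\infty(\omega)$ such that $\|a_j\|_{C^j}\leq2^{-j}$ and the sets $\{a_j\neq0\}$ cover $\omega$. The series $a=\sum_ja_j$ converges in $C^\infty(M)$, and $\{a\neq0\}=\omega$. Let $R$ bound $E$ on the ball of radius $R_0$ of $H^m$. Some partial sum $b\in C_c^\infty(\omega)$ of the series lies in the neighborhood $\mathcal V$ of \eqref{decay}.

The solution of \eqref{damped} with this $b$ solves \eqref{nls} with $h=-b(1-\Delta_g)^{-m}b\,\partial_tu$. By \eqref{ut}, $h\in C(\mathbb R_+;H^m)$ and $\|h(t)\|_m\leq C(R_0)\|u(t)\|_m$. By \eqref{decay}, there is $T_1=T_1(R_0)$ such that
\[
\|u(T_1)\|_m+\|h(T_1)\|_m\leq\epsilon,
\]
where $\epsilon$ is the threshold for \eqref{source} with $s=m$ and $T=1$. Put $T_2=T_1+1$. On $[T_1,T_2]$, continue the trajectory by \eqref{source}, with $h_0(t)=(T_2-t)h(T_1)$. The total force is continuous on $[0,T_2]$ with values in $H^m$, and it is supported in $[0,T_2]\times\omega$. Both the force and the state vanish at $T_2$.

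Let $(\tilde u,\tilde h)$ be the trajectory and force built in the same way from $\overline{v_0}$. Put $T=2T_2$ and
\[
u(t)=\overline{\tilde u(T-t)},\qquad h(t)=\overline{\tilde h(T-t)},\qquad T_2\leq t\leq T.
\]
This symmetry preserves the equation, because $\Lambda^\sigma$ and $P$ are real. The states and forces match at $T_2$, and $u(T)=v_0$. Uniqueness is part of Proposition \ref{wp}.

If $u_0$ and $v_0$ are small in $H^s$, build both halves directly from \eqref{source} in $H^s$, on $[0,T_2]$ and with $h_0=0$.
\end{proof}

\section{Concluding remarks and open problems}\label{sec6}

The geodesic flow enters the estimates only through Lemma \ref{resolvent}, and $(\mathcal B)$ is used only in Corollary \ref{ucp}, on a smooth function. Proposition \ref{key} holds in every dimension. The restriction $d\leq\sigma$ comes from the nonlinear estimates of Section \ref{sec2}.

Our argument does not settle the following two questions. The first is raised in \cite{CP} and answered for $\sigma=2$ in \cite{Loyola}.

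\smallskip
\noindent\textbf{Problem $\mathcal A$:} Does Theorem \ref{global} hold for all $\sigma>2$ without assumption $(\mathcal B)$?

\smallskip
The second arises because Proposition \ref{obs} is proved by compactness, which gives no value for its constant.

\smallskip
\noindent\textbf{Problem $\mathcal B$:} Can the control time be bounded explicitly in terms of $R_0$ on a general manifold?

\end{document}
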